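\documentclass[12pt, twoside, leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eb}{\mathbf{e}_\beta}

\begin{document}

\title{Reserves and time of ruin under optimal expected utility of dividends with a small discount rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an insurance company with Cram\'er-Lundberg reserves which maximizes the discounted utility of its dividend rate. The utility $U$ is smooth with $U''<0$, the rate is bounded by a constant larger than the mean profit $m$, and the discount rate $\beta$ tends to zero. For claims satisfying Cram\'er's condition or having a Pareto-type tail of index $\gamma>1$, and for initial capital of the order of the optimal reserves, we find the asymptotics of the value function and the limit laws of the reserves and of the time of ruin. There is a phase transition at $\gamma=5$: for lighter tails the reserves follow a Ferrari-Spohn diffusion, and for heavier tails they concentrate at one level. The time of ruin is asymptotically exponential. Under Cram\'er's condition with adjustment coefficient $R$, its mean is asymptotic to $RU(m)/(U'(m)\beta^2)$.
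\end{abstract}

\section{Introduction}

De Finetti \cite{DeFin} proposed to value an insurance company by its dividends, and Gerber \cite{Gerb} solved the resulting problem for the classical risk process. Hubalek and Schachermayer \cite{Hub} replaced the dividend rate by its utility in a Brownian model, and Baran and Palmowski \cite{BP} did so in the Cram\'er-Lundberg model. We work in the latter setting. The regulated process is
\begin{equation*}
X_t=x+\mu t-\sum_{i=1}^{N_t}Y_i-\int_0^tc_s\,ds,
\end{equation*}
where $(N_t)$ is a Poisson process with intensity $\lambda$ and the claims $Y_i$, independent of it, are i.i.d.\ copies of an absolutely continuous random variable $Y>0$ with tail $\Fb$. We suppose that the mean profit $m=\mu-\lambda\E Y$ is positive. The time of ruin is $\tau=\inf\{t\colon X_t<0\}$.

Fix $c_0\in(m,\infty)$. A strategy $c=(c_t)$ is admissible if it is predictable, takes values in $[0,c_0]$ and lets ruin occur only at a claim. (In \cite{BP} strategies are c\`adl\`ag; our class makes the existence of an optimal one immediate.) We put
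\begin{equation*}
v_c(x)=\E_x\int_0^\tau e^{-\beta t}U(c_t)\,dt,\qquad v(x)=\sup_cv_c(x).
\end{equation*}
The utility $U$ is continuous, strictly increasing and strictly concave, with $U(0)=0$. We also assume that it is $C^3$ near $m$ and that $U''(m)<0$.

The analysis in \cite{BP} leads to a nonlinear Hamilton-Jacobi-Bellman equation. It leaves open how much capital the company holds, how its dividends vary, and how long it lives. For exponential claims and power or logarithmic utility, Baran, Constantinescu and Palmowski \cite{BCP} found the behaviour of the solution as $x\to\infty$. For linear utility, Cohen and Young \cite{CY} justified a diffusion approximation. Irb\"ack \cite{Irb} and Frostig \cite{Fro} obtained limit laws for the time of ruin under a prescribed high barrier.

In this paper we answer the three questions as $\beta\to0$, that is, when many claims arrive within the discounting horizon. We consider two conditions on the claims:
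\begin{itemize}
\item[(T)] $y^\gamma\Fb(y)\to\kappa<\infty$, where either $\gamma>1$ and $\kappa>0$, or $\gamma=5$ and $\kappa=0$;
\item[(C)] $\lambda(\E e^{RY}-1)=\mu R$ and $\E Ye^{RY}<\infty$ for some $R>0$.
\end{itemize}
Cram\'er's condition (C) implies (T) with $\gamma=5$, $\kappa=0$. Under (T) we expand the value function (Theorem \ref{T:value}) and find the limit of the optimal reserves (Theorem \ref{T:res}). Our main result, Theorem \ref{T:ruin}, holds under (C) and under (T) with $\kappa>0$. It shows that $\tau/\E\tau$ is asymptotically exponential for every optimal strategy, and it gives $\E\tau$ with the exact constant. For initial capital of the order of the reserves, the results are as follows.
\begin{center}
\begin{tabular}{llll}
claims & reserves & their limit & $\E\tau$\\ \hline
(C) & $\beta^{-1/3}$ & Airy diffusion & $RU(m)/(U'(m)\beta^{2})$\\
$\gamma>5$ & $\beta^{-1/3}$ & Airy diffusion & $\mathrm{const}\cdot\beta^{-2+1/(\gamma-2)}$\\
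$\gamma=5$, $\kappa>0$ & $\beta^{-1/3}$ & another diffusion & $\mathrm{const}\cdot\beta^{-5/3}$\\
$1<\gamma<5$ & $\beta^{-2/(\gamma+1)}$ & a constant & $\mathrm{const}\cdot\beta^{-2\gamma/(\gamma+1)}$
\end{tabular}
\end{center}
The critical index can be guessed. Per unit of time, holding capital $x$ costs about $\beta x$, confining the reserves to that scale by varying the dividends costs about $x^{-2}$, and ruin by one claim costs about $\Fb(x)/\beta$. The three balance when $\gamma=5$. For $\gamma>5$ and under (C) the cost of ruin is of lower order, so the time of ruin cannot be read off the diffusion limit.

Some ingredients are known from other settings. That a patient agent consumes about the mean income is the permanent income principle; see Bewley \cite{Bew}. Cube-root scaling appears in the queueing control problem of Kim and Randhawa \cite{KR}. The logarithmic transformation between drift control and principal eigenvalues is classical; see Holland \cite{Hol}. The Airy diffusion is due to Ferrari and Spohn \cite{FS}, and versions with other potentials appear in \cite{ISV}.

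\section{Some properties of optimal strategies}

From now on (T) holds, $\beta$ is small, and limits are taken as $\beta\to0$. Constants $C$ may depend on the model and on fixed auxiliary parameters. Constants and error terms never depend on the strategy or on the number $\alpha$ below. We write
\begin{gather*}
p=U'(m),\quad q=-U''(m),\quad P=U(m)/\beta,\quad a_0=\lambda\kappa U(m),\\
\ell=\begin{cases}\beta^{-2/(\gamma+1)},&\gamma\le5,\\ \beta^{-1/(\gamma-2)},&\gamma\ge5,\end{cases}
\qquad
n=\begin{cases}\ell,&\gamma\le5,\\ \beta^{-1/3},&\gamma\ge5,\end{cases}
\end{gather*}
and $M=\log^2\beta$, $x_1=M^2n$. Thus $\ell\le n=o(P)$, and every power of $M$ is $o(\ell)$.

Let $k(c)=U(m)+p(c-m)-U(c)$. For some $k_0>0$ and all $m-u\in[0,c_0]$,
\begin{equation}\label{k}
k(m-u)\ge4k_0u^2,\qquad |k(m-u)-qu^2/2|\le C|u|^3.
\end{equation}
Using the first bound when $|u/s|$ is large and the second otherwise, we get
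\begin{equation}\label{k2}
k(m-u)+us\ge k_0(u+s/q)^2-\frac{s^2}{2q}-C|s|^3,\qquad s\in\mathbb R.
\end{equation}
We set $v=0$ on $(-\infty,0)$, define the loss $L(y)=P+py-v(y)$ on $\mathbb R$, and put
\begin{equation*}
\A_cf(y)=(\mu-c)f'(y)+\lambda\E[f(y-Y)-f(y)],
\end{equation*}
where the first term is $0$ if $c=\mu$.

\begin{lem}\label{L:dp}
On $[0,\infty)$ the function $v$ is nondecreasing, Lipschitz and at most $U(c_0)/\beta$. An optimal strategy exists. The process
\begin{equation*}
e^{-\beta(t\wedge\tau)}v(X_{t\wedge\tau})+\int_0^{t\wedge\tau}e^{-\beta s}U(c_s)\,ds
\end{equation*}
is a supermartingale for every strategy and a martingale for an optimal one. For almost every $y>0$,
\begin{equation}\label{hjb}
U(c)+\A_cv(y)-\beta v(y)\le0,\qquad 0\le c\le c_0.
\end{equation}
\end{lem}
\begin{proof}
The first statement is \cite[Lemma 2.1]{BP}, whose proof applies unchanged. Between claims a strategy is a deterministic function $c(\cdot)$ with $y_t=x+\int_0^t(\mu-c)\ge0$. Such functions form a weak* compact set, with closed graph in $x$. The reward $\int_0^\infty e^{-(\beta+\lambda)t}U(c(t))\,dt$ is upper semicontinuous by concavity, and the discounted law of the state after the next claim is weakly continuous in $(x,c)$. A bounded discounted Markov decision problem with these properties satisfies Bellman's equation and has an optimal stationary policy; see \cite{Sch} and \cite[Chapters 7--8]{BR}. The martingale statement is Bellman's principle. Applied to a constant rate over a short time, it gives \eqref{hjb} wherever $v$ is differentiable.
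\end{proof}

For a strategy and $0<\alpha\le\beta$ we define
\begin{equation*}
\pi(f)=\E_x\int_0^\tau e^{-\alpha t}f(X_t,c_t)\,dt,\qquad T=\pi(1),\qquad G=\E_xe^{-\alpha\tau}.
\end{equation*}
We also write $\pi(B)=\pi(\mathbf 1_B)$ and $\pi(f;B)=\pi(f\mathbf 1_B)$. Note that
\begin{equation}\label{G}
G=1-\alpha T=\lambda\pi(\Fb(X)).
\end{equation}
If $f$ has at most linear growth, and is Lipschitz and piecewise $C^1$ on $[0,\infty)$, then Dynkin's formula reads
\begin{equation}\label{dyn}
\E_xe^{-\alpha\tau}f(X_\tau)-f(x)=\pi(\A_cf-\alpha f).
\end{equation}
In particular $\pi(\A_cf)\le2\|f\|_\infty$. For an optimal strategy, Lemma \ref{L:dp} gives
\begin{equation}\label{opt}
\pi(U(c))=v(x)+(\beta-\alpha)\pi(v).
\end{equation}

\begin{lem}
Let $B=\E_xe^{-\alpha\tau}(P+pX_\tau)$ and fix $\eta>0$. Then
\begin{align}
P+px-v_c(x)&=\pi(k+p\beta X)+B&&\text{if }\alpha=\beta,\label{J}\\
L(x)&=\pi(k+\beta v-U(m)+\alpha L)+B&&\text{if $c$ is optimal},\label{Ja}\\
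B&\ge(1-\eta)PG-o(\beta\ell)T.\label{B}
\end{align}
For every strategy and every integrable stopping time $S\le\tau$,
\begin{equation}\label{dpL}
L(x)\le\E_x\Big[\int_0^Se^{-\beta t}(k(c_t)+p\beta X_t)\,dt+e^{-\beta S}L(X_S)\Big].
\end{equation}
\end{lem}
\begin{proof}
For $f(y)=P+py$ we have $\A_cf=U(m)-U(c)-k(c)$. So \eqref{dyn} gives \eqref{J} and, with \eqref{opt}, also \eqref{Ja}. The same computation up to time $S$ and Lemma \ref{L:dp} give \eqref{dpL}. Since $|X_\tau|$ is at most the last claim,
\begin{equation*}
p\,\E_xe^{-\alpha\tau}|X_\tau|\le\eta PG+p\lambda\E(Y-\eta P/p)_+\,T.
\end{equation*}
The coefficient of $T$ is $O(\beta^{\gamma-1})$. This is $o(\beta\ell)$, because $\ell\to\infty$ and $2-\gamma<2/(\gamma+1)$.
\end{proof}

For $0<u\le m$ let $\psi_u$ be the ruin probability under the constant rate $m-u$, with $\psi_u=1$ on $(-\infty,0)$. Let $\psi=\psi_m$. We use the following classical facts \cite[Chapter IV]{AA}. On $[0,\infty)$ the function $\psi_u$ is $C^1$, with $\psi_u'<0$ and $\A_{m-u}\psi_u=0$. If $\Fb(y)=O(y^{-j})$ with $j>1$, then $\psi_u(y)=O(y^{1-j})$, by the Pollaczek-Khinchine formula. Under (C), $e^{Ry}\psi(y)$ has a finite positive limit.

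Paying nothing until the reserves grow from $y\ge0$ to $y'$ shows that
\begin{equation}\label{climb}
\begin{gathered}
v(y)\ge\big(1-\psi(y)-\beta(y'-y)/m\big)v(y'),\\
0\le v(y')-v(y)\le C\big(\psi(y)/\beta+y'-y\big).
\end{gathered}
\end{equation}

\section{The Schr\"odinger equation}

For $\gamma\ge5$ let $\sigma^2=\lambda\E Y^2$ and $D=q\sigma^4/2$. For $a\ge0$ let $\Lambda_5(a)$ be the lowest eigenvalue of
\begin{equation*}
-D\Phi''+(pz+az^{-5})\Phi=\Lambda\Phi\quad\text{on }(0,\infty),\qquad\Phi(0)=0,
\end{equation*}
and let $\Phi_a>0$ be the eigenfunction with $\int\Phi_a^2=1$. If $-\omega=-2.338\ldots$ is the first zero of the Airy function, then
\begin{equation*}
\Lambda_5(0)=\omega(Dp^2)^{1/3},\qquad\Phi_0(z)=\mathrm{const}\cdot\mathrm{Ai}\big((p/D)^{1/3}z-\omega\big).
\end{equation*}
For $\gamma\ne5$ we define
\begin{equation*}
\Lambda_\gamma(a)=\begin{cases}\inf_{z>0}(pz+az^{-\gamma}),&\gamma<5,\\[4pt]
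p\Big(\dfrac{\nu^2a}{D}\Big)^{\nu}\dfrac{\Gamma(1-\nu)}{\Gamma(1+\nu)},\quad\nu=\dfrac1{\gamma-2},&\gamma>5.\end{cases}
\end{equation*}
Each $\Lambda_\gamma$ is continuous on $[0,\infty)$ and has a positive derivative on $(0,\infty)$; in particular $\Lambda_5'(a)=\int z^{-5}\Phi_a^2$. Finally, put
\begin{equation*}
\En(a)=\beta\ell\Lambda_\gamma(a)+\mathbf 1_{\{\gamma>5\}}\beta^{2/3}\Lambda_5(0).
\end{equation*}

In the rest of this section $\gamma\ge5$, so that $1/\beta=n^3=\ell^{\gamma-2}$. With $M_-=M$ and $M_+=2M^2$, let
\begin{gather*}
W_\pm(y)=p\beta\min(y,M_\pm n)+\frac a{\beta y^\gamma}\pm\frac M{(y+\ell)^3},\\
r(y)=(\beta y^\gamma)^{-1/2}+\frac1y+\frac{\sqrt{M_\pm}}n.
\end{gather*}
The last term of $W_\pm$ will absorb the errors made when jumps are replaced by a diffusion.

\begin{lem}\label{L:gs}
Fix $a\ge0$, with $a>0$ if $\gamma>5$. The Dirichlet operator $-D\,d^2/dy^2+W_\pm$ on $(0,\infty)$ has a lowest eigenvalue $E_\pm$ with eigenfunction $\phi>0$. The function $w=\phi'/\phi$ solves
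\begin{equation}\label{ric}
D(w'+w^2)=W_\pm-E_\pm,
\end{equation}
and:
\begin{itemize}
\item[(a)] $nw(nz)\to\Phi'(z)/\Phi(z)$ locally uniformly on $(0,\infty)$, where $\Phi=\Phi_a$ if $\gamma=5$ and $\Phi=\Phi_0$ if $\gamma>5$;
\item[(b)] $|w|\le Cr$, $|w'|\le Cr^2$ and $|w''|\le Cr^3$ a.e.;
\item[(c)] $w(y)\le-1/n$ for $y\ge Cn$, and if $a>0$ then $w(y)\ge(\beta y^\gamma)^{-1/2}/C$ for $y\le\ell/C$;
\item[(d)] $E_\pm=\En(a)+o(\beta\ell)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Substitute $y=nz$ and multiply the operator by $n^2$. The potential becomes
\begin{equation*}
p\min(z,M_\pm)+a(\ell/n)^{\gamma-2}z^{-\gamma}\pm(M/n)(z+\ell/n)^{-3}.
\end{equation*}
It converges locally uniformly to the potential of $\Phi$. Testing with functions in $C_c^\infty(0,\infty)$ shows that the bottom of the spectrum is at most the eigenvalue of $\Phi$ plus $o(1)$. It therefore lies below the essential spectrum $[pM_\pm,\infty)$ and is an eigenvalue.

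The last term of the potential is at most $(M/\ell)z^{-2}$ in modulus, so by Hardy's inequality its form is $o(1)$ times the kinetic term. Hence the normalized eigenfunctions $\Phi^\beta$ are bounded in $H_0^1$, uniformly bounded, and tight in $L^2$. By lower semicontinuity and uniqueness of the minimizer, $\Phi^\beta\to\Phi$ in $L^2$ and the eigenvalues converge. The differential equation gives convergence in $C^1_{\rm loc}(0,\infty)$. This proves (a), and (d) for $\gamma=5$. The same argument shows that $a\mapsto\Phi_a$ is continuous in $C^1_{\rm loc}(0,\infty)$.

(b) We have $|W_\pm-E_\pm|\le Cr^2$, $|W_\pm'|\le Cr^3$ and $r(y/2)\le Cr(y)$. So $|w'+w^2|\le s^{-2}$ on $(y-s,y+s)$, where $s=1/(Cr(y))\le y/2$. If $s|w(y)|$ were large, $w$ would blow up in this interval. This bounds $w$, and \eqref{ric} bounds its derivatives.

(c) For $y\ge Cn$ we have $w'\ge n^{-2}-w^2$. If $w(y)>-1/n$ at such a point, then $\liminf_\infty w\ge1/n$, contrary to $\phi\in L^2$. For $y\le\ell/C$ we have $w'\ge\zeta^2-w^2$ on $(0,y]$, where $\zeta^2=a/(2D\beta y^\gamma)$. If $w(y)<\zeta$, then $w<\zeta$ on $(0,y]$, contrary to $\phi(0)=0$.

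(d) Let $\gamma>5$. Normalize
\begin{equation*}
\phi(y)=n\Phi^\beta(y/n)/\Phi_0'(0),\qquad\phi_0(y)=n\Phi_0(y/n)/\Phi_0'(0).
\end{equation*}
Multiplying the equation for $\Phi_0$ by $\Phi_0'$ and integrating gives $D\Phi_0'(0)^2=p$. Green's formula then yields
\begin{equation}\label{green}
\big(E_\pm-\beta^{2/3}\Lambda_5(0)\big)\frac{D+o(1)}{p\beta}=\int_0^\infty(W_\pm(y)-p\beta y)\phi\phi_0\,dy.
\end{equation}

We claim that $\phi(y)\le C\min(y,n)$, as is clear for $\phi_0$. We know that $\phi\le Cn$. Let $S=\sup_{y\le\delta n}\phi(y)/y$, which is finite because $\phi$ is convex near $0$. We have
\begin{equation*}
(\phi/y)'=y^{-2}\int_0^ys\phi''(s)\,ds,\qquad\phi''(s)\ge-C\big(n^{-2}+M(s+\ell)^{-3}\big)\phi(s).
\end{equation*}
Integration gives $S\le C/\delta+C(\delta^2+M/\ell)S$ with $C$ independent of $\delta$. A small $\delta$ proves the claim. Consequently the last term of $W_\pm$ contributes $O(M\log n)$ to \eqref{green}. The truncation at $M_\pm n$ contributes $o(1)$, since $\Phi_0(z)\le Ce^{-z}$. What remains is
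\begin{equation}\label{main}
\ell\int_0^\infty az^{-\gamma}\,\frac{\phi(\ell z)}\ell\,\frac{\phi_0(\ell z)}\ell\,dz.
\end{equation}

Here $\phi_0(\ell z)/\ell\to z$. Along subsequences, $\phi(\ell z)/\ell$ converges in $C^1_{\rm loc}$ to a solution of $D\chi''=az^{-\gamma}\chi$ with $0\le\chi\le Cz$. The equation for $\phi$ and the claim give, for $\delta<1<K$,
\begin{equation*}
|\phi'(\delta n)-\phi'(K\ell)|\le C(K^{2-\gamma}+M/\ell+\delta^2),
\end{equation*}
with $C$ independent of $\delta$ and $K$. Since $\phi'(\delta n)\to\Phi_0'(\delta)/\Phi_0'(0)$, we get $\chi'(\infty)=1$. This determines $\chi$ as a multiple of $\sqrt z\,K_\nu(2\nu\sqrt{a/D}\,z^{-1/(2\nu)})$. The expansion of the Bessel function $K_\nu$ at $0$ gives $\chi(z)=z-\Lambda_\gamma(a)/p+O(z^{3-\gamma})$.

Dominated convergence applies in \eqref{main}. Indeed, the integrand is at most $Cz^{2-\gamma}$, and (c) gives $\phi(\ell z)/\ell\le C\exp(-z^{1-\gamma/2}/C)$ for small $z$. So the integral tends to
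\begin{equation*}
D\int_0^\infty z\chi''\,dz=D\,[z\chi'-\chi]_0^\infty=D\Lambda_\gamma(a)/p,
\end{equation*}
and (d) follows from \eqref{green}.
\end{proof}

\section{Asymptotics of the Value Function}

We need two lemmas. The first bounds the cost of every strategy from below, and the second constructs a nearly optimal strategy. Write
\begin{equation*}
\A_ch=(m-c)h'+Ih,\qquad Ih(x)=\lambda\E[h(x-Y)-h(x)+Yh'(x)].
\end{equation*}
Let $\gamma\ge5$ and $y\ge1$. Suppose that $h'$ is locally Lipschitz, $|h'|\le1$ on $\mathbb R$, $|h''(x)|\le Cr(y)^2$, and $h''(x-s)-h''(x)\le Cr(y)^3s$ for $0\le s\le y/4$. Then
\begin{equation}\label{tay}
Ih(x)\le\tfrac12\sigma^2h''(x)+Cr(y)^3.
\end{equation}
On $\{Y\le y/4\}$ this is Taylor's formula, as $\E Y^3<\infty$. On the complement we use $\E[Y^j;Y>y/4]\le Cy^{j-5}$ for $j=1,2$.

\begin{lem}\label{L:sub}
Fix $\theta,\eta>0$. For every strategy and every $x\ge0$,
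\begin{equation}\label{sub}
\pi\big(k+p\beta\min(X,x_1)\big)+\theta PG\ge\big(\En(\theta a_0)-\eta\beta\ell\big)T-o(\ell).
\end{equation}
\end{lem}
\begin{proof}
By \eqref{G} and \eqref{dyn} it suffices to find $h$ with $\|h\|_\infty=o(\ell)$ and
\begin{equation}\label{subp}
k(c)+\A_ch(x)+p\beta\min(x,x_1)+\theta P\lambda\Fb(x)\ge\En(\theta a_0)-\eta\beta\ell
\end{equation}
for all $x\ge0$ and all $c$. If $\gamma<5$, take $h=0$. This works because the decreasing functions $z\mapsto P\lambda\Fb(\ell z)/(\beta\ell)$ converge to $a_0z^{-\gamma}$.

Let $\gamma\ge5$. Fix a small $\delta\le\eta$, and take $w$ from Lemma \ref{L:gs} for $W_-$ with $a=(1-\delta)\theta a_0$. With $y=x+\delta\ell$, define
\begin{equation*}
h(0)=0,\qquad h'(x)=-q\sigma^2w(y)\xi(y).
\end{equation*}
Here $\xi$ is a smooth cutoff, equal to $1$ on $[\delta\ell/2,x_1]$ and to $0$ outside $[\delta\ell/4,2x_1]$, with $|\xi^{(j)}(y)|\le Cy^{-j}$. For $y\ge\delta\ell/4$ we have $r(y)\le C(1/y+\sqrt M/n)$ and $|h^{(j)}|\le Cr^j$ for $j=1,2,3$. In particular $\|h\|_\infty=O(M^3)$.

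Let $x\ge0$ and $y\le x_1$. By \eqref{k2}, by \eqref{tay} for $-h$, and by \eqref{ric},
\begin{equation}\label{sq}
k(c)+\A_ch(x)\ge k_0\big(m-c-\sigma^2w(y)\big)^2+E_--W_-(y)-Cr(y)^3.
\end{equation}
Moreover,
\begin{equation*}
Cr(y)^3\le\frac M{(y+\ell)^3}+o(\beta\ell),\qquad\frac a{\beta y^\gamma}\le\theta P\lambda\Fb(y)\le\theta P\lambda\Fb(x).
\end{equation*}
Thus the left side of \eqref{subp} is at least $\En(a)-p\delta\beta\ell-o(\beta\ell)$, which suffices for small $\delta$. For $y>x_1$ we have $k+\A_ch\ge-Cr^2\ge-CM/n^2$, while $p\beta\min(x,x_1)\ge pM^2/(2n^2)$. Since $\En(\theta a_0)=O(n^{-2})$, inequality \eqref{subp} holds again.
\end{proof}

\begin{lem}\label{L:sup}
Fix $\eta>0$. Then $L(x)\le\En(a_0)/\beta+\eta\ell$ for $\eta\ell\le x\le x_1$.
\end{lem}
\begin{proof}
We choose a small $\delta<\eta/2$ and then a small $u_0>0$.

\emph{Step 1: the cost of ruin.} By the mean value theorem there is $x_0\in[\delta\ell,2\delta\ell]$ with $|\psi_{u_0}'(x_0)|\le C\ell^{-\gamma}$. Put
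\begin{equation*}
g(x)=P\,\frac{(\psi_{u_0}(x)-\psi_{u_0}(x_0))_+}{1-\psi_{u_0}(x_0)},\qquad V(x)=\lambda\E g(x-Y).
\end{equation*}
Then $g=P$ on $(-\infty,0)$, $\A_{m-u_0}g=0$ on $[0,x_0)$, and $\A_cg=V$ on $(x_0,\infty)$. The function $V$ is nonincreasing, and $V(x_0)=(\mu-m+u_0)|g'(x_0-)|\le C/(\beta\ell^\gamma)$. For $\delta',t\in(0,1)$ and $x\ge(1+\delta')x_0$,
\begin{equation*}
V(x)\le\lambda P\big[\Fb((1-t)x)+2\psi_{u_0}(tx)\Fb(\delta'x/2)\big].
\end{equation*}
For small $t$ and then small $\beta$ this is at most $(a_0+\delta)/(\beta x^\gamma)$. Hence, whenever $0\le y_*=o(\ell)$,
\begin{equation}\label{V}
V(x)\le\min\Big\{\frac C{\beta\ell^\gamma},\ \frac{a_0+\delta}{\beta(x-x_0+y_*)^\gamma}\Big\},\qquad x>x_0.
\end{equation}
Indeed, on $(x_0,(1+\delta')x_0)$ the second bound follows from the first if $\delta'$ is small.

\emph{Step 2: a verification argument.} We shall pay at the rate $m-u(X_{t-})$. The function $u$ will be Lipschitz, equal to $u_0$ on $(-\infty,x_0]$, and so small that the rate stays in a compact subset of $(0,\mu\wedge c_0)$. Such a strategy is well defined and admissible. Let $h'=-qu$ and $\inf h=0$. We shall arrange that
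\begin{gather}
k(m-u)-qu^2+Ih+p\beta\min(x,2x_1)+V\le\En(a_0)+\tfrac12\eta\beta\ell\quad(x>x_0),\label{i}\\
\int_{x_0}^{x_1}|u|=o(\ell),\qquad
\frac{u(x)}n+\lambda\E\Big(e^{-Y/n}-1+\frac Yn\Big)\le-\beta^2\quad(x\ge x_1).\label{ii}
\end{gather}
Assume this, and let $f(x)=\beta^{-2}e^{(x-2x_1)/n}$. For $x\ge x_1$, \eqref{ii} gives $\A_{m-u}f\le-p\beta(x-2x_1)_+$. For $x\le x_1$ both $f$ and $\A_{m-u}f$ are $o(\beta)$. On $[0,x_0)$ we have $Ih=0$ and $k(m-u_0)-qu_0^2+p\beta x<0$. Thus $H=g+h+f$ satisfies
\begin{equation*}
k(m-u)+p\beta x+\A_{m-u}H\le\En(a_0)+\tfrac23\eta\beta\ell,\qquad x\ge0,\ x\ne x_0.
\end{equation*}
Also $H\ge0$ everywhere and $H\ge P$ on $(-\infty,0)$. Apply Dynkin's formula up to $t\wedge\tau$, let $t\to\infty$ and use \eqref{J}. This gives $L(x)\le H(x)+\En(a_0)/\beta+\frac23\eta\ell$. By \eqref{ii}, $h$ attains its minimum in $[x_0,x_1]$ and $H=o(\ell)$ there. It remains to construct $u$.

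\emph{Step 3: the case $\gamma\ge5$.} Take $w$ from Lemma \ref{L:gs} for $W_+$ with $a=a_0+2\delta$. In this step $C$ does not depend on $u_0$. Let $y_*$ be the first point where $\sigma^2w=u_0$. By parts (b) and (c) of that lemma, $y_*$ exists, $y_*=O(\beta^{-1/\gamma})=o(\ell)$ and $(\beta y_*^\gamma)^{-1/2}\le Cu_0$. Hence $y_*\to\infty$ and $r\le Cu_0$ on $[y_*,\infty)$. For $x\ge x_0$ put
\begin{equation*}
u(x)=\sigma^2w(y),\qquad y=x-x_0+y_*.
\end{equation*}
Since $w'(y_*)\le0$, the jump of $h''$ at $x_0$ is nonnegative, so \eqref{tay} applies. By \eqref{k}, \eqref{ric} and \eqref{V}, the left side of \eqref{i} is at most
\begin{equation*}
E_++p\beta x_0-\frac\delta{\beta y^\gamma}-\frac M{(y+\ell)^3}+Cr(y)^3.
\end{equation*}
Because $y^{-3}\le8(y+\ell)^{-3}+1/(\ell\beta y^\gamma)$, we have
\begin{equation*}
r(y)^3\le C\Big(\frac{u_0+1/\ell}{\beta y^\gamma}+\frac1{(y+\ell)^3}+\beta M^3\Big).
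\end{equation*}
For small $u_0$ the bound becomes $\En(a_0+2\delta)+2p\delta\beta\ell+o(\beta\ell)$, which proves \eqref{i}. Next, $\int_{x_0}^{x_1}|u|=O(y_*+M^3)$. For $x\ge x_1$ we have $u\le-\sigma^2/n$, while $\lambda\E(e^{-Y/n}-1+Y/n)\le\sigma^2/(2n^2)$. This proves \eqref{ii}.

\emph{Step 4: the case $\gamma<5$.} Now $\beta\ell=1/(\beta\ell^\gamma)=\ell^{(1-\gamma)/2}$. Let $z_*$ minimize $pz+a_0z^{-\gamma}$. Since $1<\gamma<5$, we can choose $b$ with
\begin{equation*}
\max\{0,(\gamma-3)/2\}<b<(\gamma-1)/4.
\end{equation*}
Let $\xi$ equal $1$ up to $z_*-\delta$, equal $-1$ from $z_*+\delta$ on, and be linear in between. For $x\ge x_0$ and a large constant $K$ put
\begin{equation*}
u(x)=u_0(K/y)^b\xi(x/\ell),\qquad y=\min(K+x-x_0,\ell).
\end{equation*}
Then $|u|\le u_0$, and $|u'|\le CK^by^{-b-1}$ on $[x-y/2,x]$, with $C$ independent of $K$. Splitting at $Y=y/2$ gives
\begin{equation*}
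Ih(x)\le C\big(K^by^{-b-1}+y^{1-\gamma}\log y\big)\le\tfrac18qu_0^2(K/y)^{2b}.
\end{equation*}
The last inequality holds for large $K$, because $b<1$ and $2b<\gamma-1$. Also $k(m-u)-qu^2\le-qu^2/4$.

If $|x/\ell-z_*|>\delta$, the left side of \eqref{i} is therefore at most $-qu_0^2\ell^{-2b}/8+CM^2\beta\ell$. This is negative since $2b<(\gamma-1)/2$. If $|x/\ell-z_*|\le\delta$, then $y\ge\ell/C$, and $Ih=o(\beta\ell)$ since $b+1>(\gamma-1)/2$. By \eqref{V} the left side of \eqref{i} is then at most
\begin{equation*}
\beta\ell\big[p(z_*+\delta)+(a_0+\delta)(z_*-3\delta)^{-\gamma}+o(1)\big].
\end{equation*}
This proves \eqref{i}. Finally, $\int_{x_0}^{x_1}|u|=O(M^2\ell^{1-b})$. For $x\ge x_1$ we have $u/n\le-u_0\ell^{-1-b}$, while the expectation in \eqref{ii} is $O(\ell^{-2}+\ell^{-\gamma}\log\ell)$. Both this and $\beta^2$ are $o(\ell^{-1-b})$, so \eqref{ii} holds.
\end{proof}

\begin{thm}\label{T:value}
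Assume \textup{(T)}. For every $K>1$, uniformly in $\ell/K\le x\le Kn$,
\begin{equation*}
v(x)=\frac{U(m)}\beta+U'(m)x-\mathbf 1_{\{\gamma>5\}}\Lambda_5(0)\beta^{-1/3}-\Lambda_\gamma(a_0)\,\ell+o(\ell).
\end{equation*}
\end{thm}
\begin{proof}
The claim is that $L(x)=\En(a_0)/\beta+o(\ell)$. Lemma \ref{L:sup} gives the upper bound. For the lower bound take $\alpha=\beta$ and $\theta=1-2\eta$. By \eqref{J}, \eqref{B} and \eqref{sub}, for every $x\ge0$,
\begin{equation*}
P+px-v_c(x)\ge\big(\En(\theta a_0)/\beta-\eta\ell\big)(1-G)+\eta PG-o(\ell).
\end{equation*}
The coefficient of $G$ is positive, since $\En(\theta a_0)/\beta=O(n)$. Drop that term and let $\eta\to0$.
\end{proof}

The proof also shows that $L\ge0$ on $[0,\infty)$ for small $\beta$.

\section{The regulated process}

From now on the initial capital $x=x(\beta)$ is such that $x/n$ stays in a compact subset of $(0,\infty)$, and $c$ is any optimal strategy for it. We freeze $X$ at ruin. Let $\eb$ be an independent exponential time with mean $1/\beta$.

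\begin{lem}\label{L:hardy}
If $\gamma\ge5$ and $\delta>0$, then
\begin{equation*}
\pi(X\le\delta n)\le C\delta^2n^2(\pi(k)+1)+o(T),
\end{equation*}
with $C$ independent of $\delta$.
\end{lem}
\begin{proof}
Let $h(y)=H(y/(\delta n))$, where $H\in C_b^3(\mathbb R)$ equals $e^{-z}$ for $z\ge0$. On $[0,\infty)$,
\begin{equation*}
\A_ch=\Big(\frac{\sigma^2}{2\delta^2n^2}-\frac{m-c}{\delta n}\Big)h+O(n^{-3})\ge\frac{\sigma^2h}{4\delta^2n^2}-\frac{(m-c)^2}{\sigma^2}-O(n^{-3}).
\end{equation*}
Now use $\pi(\A_ch)\le2\|H\|_\infty$ and \eqref{k}.
\end{proof}

\begin{thm}\label{T:res}
Let $x/n$ stay in a compact subset of $(0,\infty)$ and let $c$ be optimal.
\begin{itemize}
\item[(a)] If \textup{(T)} holds with $\gamma<5$, then $X_{\eb}/n\to(\gamma a_0/p)^{1/(\gamma+1)}$ in probability.
\item[(b)] Let $y^5\Fb(y)\to\kappa\in[0,\infty)$, $n=\beta^{-1/3}$ and $\Phi=\Phi_{a_0}$. Then $(X_{\eb+n^2t}/n)_{t\ge0}$ converges in law, in the Skorokhod space, to the stationary solution of
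\begin{equation}\label{sde}
dZ_t=\sigma^2\frac{\Phi'}{\Phi}(Z_t)\,dt+\sigma\,dB_t,
\end{equation}
where $(B_t)$ is a Brownian motion. Its marginal density is $\Phi^2$. Moreover,
\begin{equation*}
n(m-c_{\eb})-\sigma^2\frac{\Phi'}{\Phi}(X_{\eb}/n)\to0\quad\text{in probability}.
\end{equation*}
\end{itemize}
\end{thm}
\begin{proof}
Take $\alpha=\beta$. Then $\beta\pi$ is the law of $(X_{\eb},c_{\eb})$ on $\{\eb<\tau\}$. In both parts we may take $\gamma\le5$, so $\ell=n$. By \eqref{J}, \eqref{B} and Theorem \ref{T:value},
\begin{equation}\label{apr}
\pi(k+p\beta X)+(1-\eta)PG\le n(\Lambda_\gamma(a_0)+o(1)).
\end{equation}
In particular $G\to0$.

(a) By \eqref{G} and \eqref{apr},
\begin{equation*}
\beta\pi\big(pX/n+(1-\eta)\lambda U(m)n^\gamma\Fb(X)\big)\le\Lambda_\gamma(a_0)+o(1).
\end{equation*}
So $X_{\eb}/n$ is tight in $(0,\infty)$, and each limit law gives $pz+a_0z^{-\gamma}$ a mean not exceeding its minimum. Such a law is concentrated at the minimizer.

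(b) Repeat the proof of Theorem \ref{T:value}, keeping the square in \eqref{sq}. For compact $J\subset(0,\infty)$ this gives
\begin{multline*}
k_0n^2\beta\pi\big((m-c-\sigma^2w(X+\delta n))^2;X/n\in J\big)\\
\le\Lambda_5(a_0)-\Lambda_5((1-2\eta)a_0)+\eta+o(1).
\end{multline*}
Use Lemma \ref{L:gs}(a) and let $\eta\to0$, so that $\delta\to0$ too. We obtain
\begin{equation}\label{drift}
\beta\pi\Big(\big(n(m-c)-\sigma^2(\Phi'/\Phi)(X/n)\big)^2;X/n\in J\Big)\to0.
\end{equation}
By \eqref{apr} and Lemma \ref{L:hardy}, $X_{\eb}/n$ is tight in $(0,\infty)$. The last assertion of (b) follows.

Let $Z^\beta_t=X_{\eb+n^2t}/n$. The law of $\eb+n^2t$ is at most $e^{t/n}$ times the law of $\eb$. Hence ruin before $\eb+n^2t$ has vanishing probability, and the above estimates hold at that time as well. Until ruin, $Z^\beta_t-Z^\beta_0$ is the sum of a rescaled compensated compound Poisson process and the integral of $n(m-c)$. The first converges to $\sigma B$. The integrand of the second is bounded in $L^2$, by \eqref{k} and \eqref{apr}. So $Z^\beta$ is tight, and its limits are continuous and stationary.

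For $f\in C_c^\infty(0,\infty)$, the drift of $f(Z^\beta)$ before ruin is $n(m-c)f'+\frac12\sigma^2f''+O(1/n)$. By \eqref{drift}, every limit solves the martingale problem of \eqref{sde} in $(0,\infty)$. The scale density $\Phi^{-2}$ is not integrable at either end. Thus the diffusion reaches neither boundary, the martingale problem is well posed, and $\Phi^2$ is the only stationary density.
\end{proof}

\begin{rem}
Whenever $\Fb(y)=o(y^{-5})$, the optimal rule is, in the sense of Theorem \ref{T:res}(b),
\begin{equation*}
c\approx m-\frac{\sigma^2}{s}\,\frac{\mathrm{Ai}'}{\mathrm{Ai}}\Big(\frac Xs-\omega\Big),\qquad s=\Big(\frac{-U''(m)}{U'(m)}\cdot\frac{\sigma^4}{2\beta}\Big)^{1/3}.
\end{equation*}
It depends on the claims only through two moments, and on $U$ only through the absolute risk aversion at $m$. For $2<\gamma<5$ the variance is finite, yet this rule gives the wrong order of reserves.
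\end{rem}

\section{The time of ruin}

Ruin occurs long after the discounting horizon $1/\beta$. To observe it we take $\alpha$ much smaller than $\beta$. For Pareto-type claims we then vary the weight $\theta$ of ruin in \eqref{sub}. Under (C) the cost of ruin is too small for this, and we compare $v$ with its translates instead. That case needs three lemmas.

\begin{lem}\label{L:occ}
Under \textup{(C)}, $\pi(y\le X\le y+1)\le Ce^{Ry}$ for all $y\ge0$.
\end{lem}
\begin{proof}
Let $f=(\psi-\psi(y))_+$, and choose $d>0$ with $\Fb(2d)>0$. On $[0,y)$ we have $\A_cf=-c\psi'\ge0$. On $[y,\infty)$, for almost all times, $\A_cf=\lambda\E f(X-Y)\ge0$. On $[y,y+d]$ this is at least
\begin{equation*}
\lambda\Fb(2d)(\psi(y-d)-\psi(y))\ge e^{-Ry}/C.
\end{equation*}
Since $\pi(\A_cf)\le2$, the bound holds for intervals of length $d$, and hence of length $1$.
\end{proof}

Let $\varphi=1-\psi$ be the survival probability without dividends.

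\begin{lem}\label{L:loc}
Assume \textup{(C)} and fix $K>1$. Then:
\begin{itemize}
\item[(a)] $v/P\to\varphi$ uniformly on $(-\infty,K]$;
\item[(b)] almost surely, $c_t\le C\beta$ for almost all $t<\tau$ with $X_t\le K$;
\item[(c)] $v(y+s)-v(y)\to ps$ uniformly in $n/K\le y\le Kn$ and $|s|\le1$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The lower bound follows from \eqref{climb} with $y'=n$ and Theorem \ref{T:value}. By \eqref{J} and \eqref{B}, $L(y)\ge(1-\eta)P\,\E_ye^{-\beta\tau_0}-o(P)$, where $\tau_0\ge\tau$ is the time of ruin without dividends. This gives the upper bound. The convergence is uniform because $v$ is monotone and $\varphi$ is continuous on $[0,K]$.

(b) The function $Q(y)=(\beta+\lambda)v(y)-\lambda\E v(y-Y)$ is continuous on $[0,\infty)$. By (a), $Q/P\to\mu\varphi'>0$ uniformly on $[0,K]$. By \eqref{hjb} with $c=0$ we have $0\le v'\le Q/\mu$ a.e. Hence, at almost all times between claims,
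\begin{equation*}
\frac d{dt}v(X_t)\le(\mu-c_t)_+Q(X_t)/\mu.
\end{equation*}
The martingale in Lemma \ref{L:dp} has zero drift, so the left side equals $Q(X_t)-U(c_t)$. Therefore $\min(c_t,\mu)\le\mu U(c_0)/Q(X_t)$.

(c) We must show that $L(y+s)-L(y)\to0$. Fix a small $u>0$; below $C$ does not depend on $u$. Let $y\le y'\le3Kn$ and $y'\ge0$. Starting from $y$, pay at the rate $m-u$ until $y'$ is reached or ruin occurs. The mean duration is at most $(y'-y)/u$. Since $L(y')\ge0$ and $L\le P$ on $(-\infty,0)$, \eqref{dpL} gives
\begin{equation}\label{up}
L(y)\le L(y')+Cu(y'-y)+P\psi_u(y).
\end{equation}
For $y<0$ this is trivially true.

Now let $n/(2K)\le y\le y'\le y+1\le3Kn$. Starting from $y'$, pay at the rate $m+u$ until the first time $S$ with $X_S<y$. The time $S$ has a second moment bounded in terms of $u$. The undershoot $O=y-X_S$ satisfies
\begin{equation*}
u\E S=y'-y+\E O,\qquad\E O^3\le\lambda\E Y^3\,\E S.
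\end{equation*}
Hence $\E S\le Cu^{-3/2}$ and $\E O\le Cu^{-1/2}$. Apply \eqref{dpL}, and then \eqref{up} to $L(X_S)$:
\begin{equation*}
L(y')\le L(y)+Cu^{1/2}+o(1)+P\big(\psi_u(y/2)+\lambda\Fb(y/2)\E S\big).
\end{equation*}
The last terms here and in \eqref{up} tend to zero for such $y$, because $\psi_u$ and $\Fb$ decay faster than any power. Let $u\to0$.
\end{proof}

\begin{lem}\label{L:flux}
Assume \textup{(C)}. Let $f$ be a fixed bounded function on $\mathbb R$, Lipschitz and piecewise $C^1$ on $[0,\infty)$, with $\A_0f=0$ on $(1,\infty)$ and $f(y)=o(e^{-Ry})$ as $y\to\infty$. Then
\begin{equation*}
\E_xe^{-\alpha\tau}f(X_\tau)-\pi(\A_0f)\to0.
\end{equation*}
\end{lem}
\begin{proof}
The equation $\A_0f=0$ and dominated convergence give $f'(y)=o(e^{-Ry})$. So
\begin{equation*}
\Omega(z)=\sup_{y\ge z}e^{Ry}\big(|f(y)|+|f'(y)|\mathbf 1_{\{y>1\}}\big)
\end{equation*}
is bounded and decreases to zero. For an integer $K>1$ let $f_K=f\xi(\cdot-K)$, where $\xi$ is a smooth cutoff equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For small $\beta$ we have $f_K(x)=0$. By \eqref{dyn} and Lemmas \ref{L:occ} and \ref{L:loc}(b),
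\begin{equation*}
\E_xe^{-\alpha\tau}f(X_\tau)=\pi(\A_0f_K)+O(\beta).
\end{equation*}
On $[0,K)$ we have $\A_0f_K=\A_0f$. On $[j,j+1)$ with $j\ge K$,
\begin{equation*}
|\A_0f_K|\le Ce^{-Rj}\big(\Omega(K)\mathbf 1_{\{j=K\}}+\E[e^{RY}\Omega(K-Y);Y\ge j-K-1]\big).
\end{equation*}
By Lemma \ref{L:occ}, with $C$ independent of $K$,
\begin{equation*}
\pi(|\A_0f_K|;X\ge K)\le C\,\E[(Y+2)e^{RY}\Omega(K-Y)].
\end{equation*}
By (C) this tends to zero as $K\to\infty$.
\end{proof}

\begin{thm}\label{T:ruin}
Let $x/n$ stay in a compact subset of $(0,\infty)$ and let $c$ be optimal. Assume \textup{(C)}, or \textup{(T)} with $\kappa>0$, and put respectively
\begin{equation*}
\rho=\frac{U'(m)}{R\,U(m)}\,\beta^2\qquad\text{or}\qquad\rho=\lambda\kappa\,\Lambda_\gamma'(a_0)\,\beta^2\ell.
\end{equation*}
Then $\rho\tau$ converges in law to the standard exponential distribution, and $\rho\,\E_x\tau\to1$.
\end{thm}
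\begin{proof}
It suffices to prove that, uniformly in $\alpha\in(0,\sqrt{\beta\rho}\,]$,
\begin{equation}\label{goal}
G=\rho T+o(1+\rho T).
\end{equation}
Note that $\rho=o(\beta)$, so $\alpha=o(\beta)$ in this range. By \eqref{G}, relation \eqref{goal} means that $(\alpha+\rho)T\to1$ uniformly. Taking $\alpha=t\rho$ gives $\E_xe^{-t\rho\tau}\to1/(1+t)$. Letting $\alpha\downarrow0$ first gives $\rho\,\E_x\tau\to1$.

\emph{Step 1: an upper bound for the cost.} Lemma \ref{L:sup}, inequality \eqref{climb} for $y<\eta\ell$, and monotonicity of $v$ for $y>x_1$ give, for all $y\ge0$,
\begin{equation*}
\beta v(y)-U(m)\ge p\beta\min(y,x_1)-\En(a_0)-o(\beta\ell)-C\psi(y)\mathbf 1_{\{y<\ell\}}.
\end{equation*}
Moreover $\pi(\psi;X<\ell)\le C\ell=o(P)$. Under (C) this follows from Lemma \ref{L:occ}. For $\kappa>0$ it follows from \eqref{G}, since $\psi\le C\ell\,\Fb$ on $[0,\ell)$. Insert these bounds into \eqref{Ja}, and use \eqref{B}, $L\ge0$ and $L(x)=O(n)$. We obtain
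\begin{equation}\label{master}
\pi\big(k+p\beta\min(X,x_1)\big)+PG\le\big(\En(a_0)+o(\beta\ell)\big)T+o(P).
\end{equation}

\emph{Step 2: the case $\kappa>0$.} Subtract \eqref{master} from \eqref{sub} and divide by $P$. Since $\beta\ell/P=\rho/(a_0\Lambda_\gamma'(a_0))$, for each $\theta>0$ we get
\begin{equation*}
(\theta-1)G\ge\frac{\Lambda_\gamma(\theta a_0)-\Lambda_\gamma(a_0)}{a_0\Lambda_\gamma'(a_0)}\,\rho T-o(1+\rho T).
\end{equation*}
Divide by $\theta-1$ and let $\theta\to1$ from both sides. This gives \eqref{goal}.

\emph{Step 3: the case \textup{(C)}.} Fix $s$ with $0<|s|\le1$ and put
\begin{equation*}
\tilde v(y)=\int_0^1v(y+ts)\,dt,\qquad\tilde\varphi(y)=\int_0^1\varphi(y+ts)\,dt.
\end{equation*}
These functions are Lipschitz and piecewise $C^1$, and $\tilde v'(y)=(v(y+s)-v(y))/s$.

By \eqref{master} and Lemma \ref{L:hardy}, with $C$ independent of $K>1$,
\begin{equation*}
\pi(X\notin[n/K,Kn])\le CT/K+o(T+\beta^{-2}).
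\end{equation*}
By \eqref{climb}, $|\tilde v-v|\le C(1+P\psi)$ on $[0,\infty)$. By Lemma \ref{L:occ},
\begin{equation*}
P\pi(\psi)\le CPn+P\psi(n)T=o(T+\beta^{-2}).
\end{equation*}
Together with Lemma \ref{L:loc}(c), these estimates give
\begin{equation}\label{shift}
\pi(\tilde v-v)=\tfrac12psT+o(T+\beta^{-2}).
\end{equation}

On $(1,\infty)$ we have $\A_0\tilde\varphi=0$, and averaging \eqref{hjb} gives $U(c)+\A_c\tilde v-\beta\tilde v\le0$. While $X_t\le1$, Lemma \ref{L:loc}(a),(b) gives
\begin{equation*}
U(c_t)+\A_{c_t}\tilde v-\beta\tilde v=P(\A_0\tilde\varphi+o(1)),
\end{equation*}
and $\pi(X\le1)\le C$. Apply \eqref{dyn} to $\tilde v$, and use \eqref{opt} and $\tilde v(x)-v(x)=O(1)$. This yields
\begin{equation}\label{cmp}
P\big[\E_xe^{-\alpha\tau}\tilde\varphi(X_\tau)-\pi(\A_0\tilde\varphi)\big]\le(\beta-\alpha)\pi(\tilde v-v)+o(P).
\end{equation}

Let $d_s=1-\int_0^1e^{-Rts}\,dt$. Since $e^{Ry}\psi(y)$ converges, $f=\tilde\varphi-\varphi-d_s\psi$ satisfies the assumptions of Lemma \ref{L:flux}. We have $f=\tilde\varphi-d_s$ on $(-\infty,0)$ and $\A_0f=\A_0\tilde\varphi$ on $[0,\infty)$. So the bracket in \eqref{cmp} equals $d_sG+o(1)$. Divide by $P$, and use \eqref{shift} and $p\beta/P=R\rho$:
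\begin{equation*}
d_sG\le\tfrac12Rs\,\rho T+o(1+\rho T).
\end{equation*}
Finally $d_s=\frac12Rs+O(s^2)$. Divide by $s$ and let $s\to0$ from both sides to obtain \eqref{goal}.
\end{proof}

\begin{rem}
Under (C), Theorem \ref{T:ruin} can be written as
\begin{equation*}
\E_x\tau\sim\frac{U(m)}{mU'(m)}\cdot\frac{Rm}{\beta^2}.
\end{equation*}
The first factor is the reciprocal of the elasticity of $U$ at $m$. It exceeds one by concavity, and equals $1/\vartheta$ for $U(c)=c^\vartheta$. Thus the reserves are governed by the variance and the absolute risk aversion, while the lifetime is governed by the adjustment coefficient and the elasticity.
\end{rem}

\begin{rem}
Theorems \ref{T:value} and \ref{T:res} also cover lognormal and heavy-tailed Weibull claims, with $\gamma=5$ and $\kappa=0$. Theorem \ref{T:ruin} does not cover them.
\end{rem}

\end{document}
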